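\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Qmin}{\mathcal{Q}_{\mathsf{min}}}
\newcommand{\CG}{C_{\mathsf{G}}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The Worst-Case Power Penalty of Convex Input Constraints over All Linear Gaussian Channels}
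\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian channels in which every input symbol is confined to a given convex body and the channel matrix may couple any number of symbols. The \emph{power penalty} $\Gamma$ is the smallest power increase with which such inputs reach, on every channel and at every signal-to-noise ratio (SNR), the log-determinant capacity under a corresponding covariance constraint. We prove that high SNR is exactly the worst case: for every convex body, $\Gamma$ equals a supremum of volume ratios. We then show that $\beta^2\le\Gamma\le c\beta^2\log(2\beta)$, where $\beta$ is a single-letter Gaussian width constant, and that the logarithm cannot be removed. As an application, OFDM symbols on contiguous tones with a continuous-time peak constraint stay within a bounded number of decibels of water-filling, uniformly in the number of tones, the frequency response, and the SNR. This bound and $c$ are absolute constants that we do not compute.
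\end{abstract}

\section{Introduction}
Under a covariance constraint, the capacity of a multiple-input multiple-output (MIMO) Gaussian channel is the maximum of a log-determinant \cite{telatar,vu}. Under a hard constraint on each symbol, no such formula is known even for the scalar channel, whose optimal input is discrete \cite{smith}. One would therefore like to know how many decibels separate the two capacities. For the scalar channel the answer goes back to Shannon \cite{shannon}: a power factor of $\pi\eu/2$ suffices at every signal-to-noise ratio (SNR), and it is needed at high SNR.

Dytso, Goldenbaum, Shamai, and Poor \cite{dytso} studied MIMO channels with an arbitrary convex input space. For invertible channel matrices they bounded the gap to capacity by a volume ratio, the packing efficiency, which can grow without bound for ill-conditioned matrices. Later work gave bounds that are tight at high SNR for a fixed matrix \cite{li,favano1} and treated constraints on antenna subsets \cite{favano2}. Mourtada \cite{mourtada} characterized the capacity of an arbitrary input set, viewed as a minimax redundancy, up to a universal factor in rate. A bounded factor in rate, however, allows an unbounded loss in decibels. For signals that are both peak-limited and band-limited, a bounded loss is known on the frequency-flat channel \cite{shannon,wang}.

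The obstacle to a uniform result is that a general channel has strong and weak modes at the same time. The usual volume argument accounts only for the strong ones, although the weak ones may carry most of the rate. In this work we show that volume ratios nevertheless determine the worst-case loss exactly, and we characterize the input spaces for which this loss is bounded.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:problem} defines the power penalty $\Gamma$ as a worst case over channels that couple any number of symbols. In Section~\ref{sec:exact}, Theorem~\ref{thm:exact} shows that for every convex body $\Gamma$ equals the worst value of an affine-invariant packing efficiency. If only channels acting on a single symbol are admitted, we prove the analogous statement only up to a factor $2\eu$, for symmetric bodies with the tightest covariance constraint.

In Section~\ref{sec:single}, Theorem~\ref{thm:single} determines $\Gamma$ from a single-letter constant $\beta$ up to a factor of order $\log(2\beta)$, and this order is optimal. The closest earlier results are the theorems on cotype and volume ratio in \cite{bm,mp}. Section~\ref{sec:special} treats particular input spaces. Boxes, balls, and all other zonoids have $\Gamma=\pi\eu/2$ under the tightest covariance constraint. With the help of a theorem of Bourgain \cite{bourgain}, Theorem~\ref{thm:ofdm} bounds the penalty of peak-limited orthogonal frequency-division multiplexing (OFDM) on contiguous tones by an absolute constant. Section~\ref{sec:conclusion} lists open questions.

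\subsection{Notation}
Vectors are bold and matrices are sans serif. We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $\preceq$ for the positive semidefinite order. The centered ball of radius $r$ is $\mathcal{B}(r)$, and $\kappa_m$ is the volume of the unit ball in $\R^m$. A \emph{convex body} is a compact convex set with nonempty interior, and \emph{symmetric} means symmetric about the origin. The vector $\g$ is standard Gaussian, and a \emph{Gaussian matrix} has independent standard Gaussian entries. The support function and the Gaussian width of a compact set $\cK$ are
\begin{equation*}
\sigma_{\cK}(\mathbf{y})\coloneqq\max_{\x\in\cK}\langle\x,\mathbf{y}\rangle\;,\qquad w(\cK)\coloneqq\E[\sigma_{\cK}(\g)]\;.
\end{equation*}
Logarithms are natural, and $c,c_1,c_2,\dots$ are positive absolute constants.

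\section{Problem Statement}\label{sec:problem}
Fix a convex body $\cX\subset\R^n$. For $N\in\mathbb{N}$ and a matrix $\m{H}$ with $nN$ columns, known at both ends, consider
\begin{equation*}
\Y=\m{H}\X+\Z\;,\qquad C(\m{H})\coloneqq\max_{\X\in\cX^N}I(\X;\Y)\;,
\end{equation*}
where $\Z$ is standard Gaussian and independent of $\X$. The $N$ symbols may be consecutive inputs of a channel with memory, or the inputs of $N$ separately constrained antenna groups. The model of \cite{dytso} is the case $N=1$.

Let $\cQ$ be a compact convex set of positive semidefinite $n\times n$ matrices that contains the covariance matrix of every random vector in $\cX$. The smallest such set is denoted by $\Qmin$. For example, if $\cX=\mathcal{B}(A)$, then $\Qmin$ is the average power constraint $\tr\m{Q}\le A^2$. Let $\cQ_N$ be the set of positive semidefinite $nN\times nN$ matrices each of whose diagonal blocks is dominated by a member of $\cQ$. Since Gaussian vectors maximize entropy,
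\begin{equation*}
C(\m{H})\le\CG(\m{H})\coloneqq\max_{\m{Q}\in\cQ_N}\frac12\log\det(\m{I}+\m{HQH}^T)\;.
\end{equation*}
Our object of study is the \emph{power penalty}
\begin{equation}
\Gamma\coloneqq\inf\bigl\{\gamma>0: C(\sqrt{\gamma}\,\m{H})\ge\CG(\m{H})\text{ for all $N$ and all $\m{H}$}\bigr\}\;.\label{eq:Gamma}
\end{equation}
As $\m{H}$ can be scaled, this definition covers every SNR. For $\m{B}\in\R^{m\times nN}$ of rank $m\ge1$, define
\begin{equation}
\rho(\m{B})\coloneqq 2\pi\eu\,\frac{\max_{\m{Q}\in\cQ_N}\det(\m{BQB}^T)^{1/m}}{\Vol(\m{B}\cX^N)^{2/m}}\;,\qquad\rho^\star\coloneqq\sup_{N,m,\m{B}}\rho(\m{B})\;.\label{eq:rho}
\end{equation}
\begin{remark}
Let $N=1$, $\cX$ be symmetric, and $\cQ=\Qmin$. By John's theorem,
\begin{equation*}
\rho(\m{B})=\frac{2\pi\eu}{m\kappa_m^{2/m}}\Bigl(\frac{\Vol(\mathcal{E})}{\Vol(\m{B}\cX)}\Bigr)^{2/m}\;,
\end{equation*}
where $\mathcal{E}$ is the smallest ellipsoid containing $\m{B}\cX$. Up to normalization, this is the packing efficiency of \cite{dytso} with the enclosing ball replaced by an ellipsoid.
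\end{remark}

\section{High SNR Is the Worst Case}\label{sec:exact}
\subsection{A Lower Bound from the Wills Functional}
For a compact convex set $\cK\subset\R^k$ let
\begin{equation*}
W(\cK)\coloneqq(2\pi)^{-k/2}\int_{\R^k}\eu^{-\dist(\mathbf{u},\cK)^2/2}\,\mathrm{d}\mathbf{u}\;.
\end{equation*}
This is a rescaled Wills functional, and clearly $W(\cK^\ell)=W(\cK)^\ell$. The formulas of Hadwiger \cite{hadwiger} and Tsirelson \cite{tsirelson} (see also \cite[Th.~1.1 and (2.8)]{mourtada}) give
\begin{equation}
W(\cK)=1+\sum_{m=1}^k\frac{\E[\Vol(\m{G}^{(m)}\cK)]}{m!\,\kappa_m}\;,\label{eq:tsirelson}
\end{equation}
where $\m{G}^{(m)}$ is an $m\times k$ Gaussian matrix. The term with $m=1$ equals $w(\cK)$.

The following lemma applies a linear-estimation bound, familiar from \cite{esz}, to the normalized maximum likelihood density studied in \cite{mourtada}.
\begin{lem}\emph{(Wills Lower Bound)}\label{lem:wills}
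For every $\m{H}$ and every matrix $\m{L}$ of compatible size,
\begin{equation*}
C(\m{H})\ge\log W(\m{LH}\cX^N)-\tfrac12\|\m{L}\|_F^2\;.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $\cK\coloneqq\m{LH}\cX^N\subset\R^k$, let $\U$ have density proportional to $\eu^{-\dist(\mathbf{u},\cK)^2/2}$, and put $\delta\coloneqq\E[\dist(\U,\cK)^2]$. Let $\X$ be the point of least norm in $\cX^N$ such that $\m{LH}\X$ is the point of $\cK$ nearest to $\U$. Then,
\begin{align*}
h(\U)&=\tfrac k2\log(2\pi)+\log W(\cK)+\tfrac12\delta\;,\\
h(\U|\Y)&\stackrel{a)}{\le}\tfrac k2\log(2\pi)+\tfrac12\E\bigl[\|\U-\m{L}\Y\|^2\bigr]\stackrel{b)}{=}\tfrac k2\log(2\pi)+\tfrac12\delta+\tfrac12\|\m{L}\|_F^2\;.
\end{align*}
Step $a)$ bounds the entropy by the cross-entropy with $\mathcal{N}(\m{L}\Y,\m{I})$, and $b)$ holds since $\Z$ is independent of $\U$. Subtracting and using $I(\X;\Y)\ge I(\U;\Y)$ gives the claim.
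\end{IEEEproof}

\subsection{From Volumes to the Wills Functional}
The next lemma is the key step. It applies \eqref{eq:rho} to a noiseless random compression of many copies of the channel. In effect, a mode with SNR $s$ receives the fraction $s/(1+s)$ of one noiseless dimension.
\begin{lem}\emph{(Gaussian Comparison)}\label{lem:compare}
Let $\rho^\star\le\gamma<\infty$, $\m{Q}\in\cQ_N$, and $\m{F}\in\R^{k\times nN}$. Suppose that $\m{FQF}^T$ is diagonal with entries $t_j^2/(1-t_j)$, where $0<t_j<1$. Then,
\begin{equation*}
\log W(\sqrt\gamma\,\m{F}\cX^N)\ge\frac12\sum_{j=1}^k\bigl(t_j-\log(1-t_j)\bigr)\;.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Put $\m{T}\coloneqq\diag(t_j)$, $\m{\Lambda}\coloneqq\m{T}(\m{I}-\m{T})^{-1}$, and $\cK\coloneqq\sqrt\gamma\,\m{F}\cX^N$, so that $\m{FQF}^T=\m{T\Lambda}$. We take $\ell$ copies and let $\ell\to\infty$ with these data fixed.

Let $e_m$ be the coefficient of $z^m$ in $\det(\m{I}+z\m{\Lambda})^\ell$, and choose $m=m(\ell)$ to maximize it. The numbers $e_m/\det(\m{I}+\m{\Lambda})^\ell$ form the distribution of a sum of $k\ell$ independent Bernoulli variables with total mean $\ell\tr\m{T}$. Hence, using Hoeffding's inequality for the second assertion,
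\begin{equation}
e_m\ge\frac{\det(\m{I}+\m{\Lambda})^\ell}{k\ell+1}\;,\qquad\frac m\ell\to\tr\m{T}\in(0,k)\;.\label{eq:mode}
\end{equation}
Let $\m{G}=(\m{G}_1,\dots,\m{G}_\ell)$ be a Gaussian matrix with blocks of size $m\times k$, and define
\begin{equation*}
\m{S}\coloneqq\sum_{i=1}^\ell\m{G}_i\m{\Lambda}\m{G}_i^T\;,\qquad\m{V}_i\coloneqq\m{T}^{-1/2}\m{\Lambda}^{1/2}\m{G}_i^T\m{S}^{-1/2}\;,\qquad\theta\coloneqq\max\Bigl\{1,\max_i\|\m{V}_i\|^2\Bigr\}\;.
\end{equation*}

\emph{Step 1: A feasible covariance.} The matrix $\m{R}\coloneqq\m{QF}^T(\m{FQF}^T)^{-1/2}$ satisfies $\m{RR}^T\preceq\m{Q}$ and $\m{FR}=(\m{T\Lambda})^{1/2}$. Let $\m{Q}'$ have $(i,i')$ block $\theta^{-1}\m{R}\m{V}_i\m{V}_{i'}^T\m{R}^T$. It is positive semidefinite and its $\ell$ diagonal blocks are dominated by $\m{Q}$, so $\m{Q}'\in\cQ_{N\ell}$. The matrix $\m{B}\coloneqq(\m{G}_1\m{F},\dots,\m{G}_\ell\m{F})$ has rank $m$ almost surely. Since $\sum_i\m{G}_i\m{FR}\m{V}_i=\m{S}^{1/2}$, we have $\m{B}\m{Q}'\m{B}^T=\m{S}/\theta$. Thus $\rho(\m{B})\le\gamma$ yields
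\begin{equation}
\Vol(\m{G}\cK^\ell)\ge(2\pi\eu/\theta)^{m/2}\sqrt{\det\m{S}}\;.\label{eq:volG}
\end{equation}

\emph{Step 2: $\E[\log\theta]\to0$.} Let $\m{P}_i\coloneqq\m{\Lambda}^{1/2}\m{G}_i^T\m{S}^{-1}\m{G}_i\m{\Lambda}^{1/2}$. Then $\m{P}_i\preceq\m{I}$, $\sum_i\tr\m{P}_i=m$, and $\m{V}_i\m{V}_i^T=\m{T}^{-1/2}\m{P}_i\m{T}^{-1/2}$. In particular $\theta\le1/\min_jt_j$, so it suffices to show that $\max_i\|\m{P}_i-\m{T}\|\to0$ in probability.

Let $\m{S}_i\coloneqq\m{S}-\m{G}_i\m{\Lambda}\m{G}_i^T$. The least singular value of an $m\times M$ Gaussian matrix, $m\le M$, is below $\sqrt M-\sqrt m-u$ with probability at most $\eu^{-u^2/2}$ \cite{ds}. By \eqref{eq:mode}, there is therefore an $\eta>0$ such that, with probability tending to one, $\m{S}_i\succeq\eta\ell\,\m{I}$ for all $i$. Given such an $\m{S}_i$, each entry of
\begin{equation*}
\m{G}_i^T\m{S}_i^{-1}\m{G}_i-\tr(\m{S}_i^{-1})\,\m{I}
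\end{equation*}
is a centered Gaussian quadratic form with variance at most $2\|\m{S}_i^{-1}\|_F^2=O(1/\ell)$, and hence with fourth moment $O(1/\ell^2)$. By Markov's inequality and a union bound, these entries tend to zero in probability, uniformly in $i$.

Put $\tau\coloneqq\tr\m{S}^{-1}$. Since $\m{S}-\m{S}_i$ has rank at most $k$, we have $|\tr\m{S}_i^{-1}-\tau|\le k/(\eta\ell)$ on the above event. By the Woodbury identity,
\begin{equation*}
\m{P}_i=\m{I}-\bigl(\m{I}+\m{\Lambda}^{1/2}\m{G}_i^T\m{S}_i^{-1}\m{G}_i\m{\Lambda}^{1/2}\bigr)^{-1}=\m{I}-(\m{I}+\tau\m{\Lambda})^{-1}+o(1)
\end{equation*}
in probability, uniformly in $i$. Averaging the traces shows that $\tr[\m{I}-(\m{I}+\tau\m{\Lambda})^{-1}]\to\tr\m{T}$. The left side is strictly increasing in $\tau$, and $\m{I}-(\m{I}+\m{\Lambda})^{-1}=\m{T}$. Hence $\tau\to1$ and $\m{P}_i\to\m{T}$ uniformly in $i$, as required.

\emph{Step 3: The determinant.} By the Cauchy--Binet formula, $\det\m{S}/e_m$ is a fixed convex combination of the squared $m\times m$ minors of $\m{G}$. Each of these is distributed as a product of independent variables $\chi_1^2,\dots,\chi_m^2$, and $\E[\log\chi_i^2]=\log i-O(1/i)$. By concavity of the logarithm,
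\begin{equation}
\E[\log\det\m{S}]\ge\log e_m+\log m!-O(\log m)\;.\label{eq:logdet}
\end{equation}
Consequently,
\begin{align*}
\ell\log W(\cK)&\stackrel{a)}{\ge}\E[\log\Vol(\m{G}\cK^\ell)]-\log(m!\,\kappa_m)\\
&\stackrel{b)}{\ge}\tfrac m2\log(2\pi\eu)+\tfrac12\log e_m-\tfrac12\log m!-\log\kappa_m-o(\ell)\\
&\stackrel{c)}{=}\tfrac m2+\tfrac12\log e_m-o(\ell)\;,
\end{align*}
where $a)$ keeps one term of \eqref{eq:tsirelson} for $\cK^\ell$ and uses Jensen's inequality; $b)$ combines \eqref{eq:volG}, Step~2, and \eqref{eq:logdet}; and $c)$ uses Stirling's formula, which also gives $\log\kappa_m=\frac m2\log\frac{2\pi\eu}{m}+O(\log m)$. Dividing by $\ell$ and applying \eqref{eq:mode} finishes the proof, because $\m{I}+\m{\Lambda}=(\m{I}-\m{T})^{-1}$.
\end{IEEEproof}

\subsection{The Exact Penalty}
\begin{theorem}\emph{(Penalty Equals Packing Efficiency)}\label{thm:exact}
For every convex body $\cX$ and every $\cQ$ as in Section~\ref{sec:problem},
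\begin{equation*}
\Gamma=\rho^\star\;.
\end{equation*}
In particular, for all $N$ and $\m{H}$,
\begin{equation}
\CG\bigl(\m{H}/\sqrt{\rho^\star}\bigr)\le C(\m{H})\le\CG(\m{H})\;.\label{eq:sandwich}
\end{equation}
Moreover, $C(\m{H})\ge\CG(\m{H})/\rho^\star$ and
\begin{equation}
\sup_{N,\,\m{H}\neq0}\frac{\CG(\m{H})-C(\m{H})}{\rank\m{H}}=\frac12\log\rho^\star\;.\label{eq:additive}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\m{B}$ be as in \eqref{eq:rho}, $\cK\coloneqq\m{B}\cX^N$, and $a>0$. The cross-entropy with the density proportional to $\eu^{-a\dist(\mathbf{y},\cK)^2}$ gives, for every input,
\begin{equation*}
h(\m{B}\X+\Z/a)\le\log\int\eu^{-a\dist(\mathbf{y},\cK)^2}\,\mathrm{d}\mathbf{y}+\frac ma\;.
\end{equation*}
The right side tends to $\log\Vol(\cK)$ as $a\to\infty$. Therefore, for every $\gamma>0$,
\begin{equation}
\liminf_{a\to\infty}\bigl(\CG(a\m{B})-C(\sqrt\gamma\,a\m{B})\bigr)\ge\frac m2\log\frac{\rho(\m{B})}{\gamma}\;,\label{eq:highsnr}
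\end{equation}
which shows that $\Gamma\ge\rho^\star$.

For the reverse inequality we may assume $\rho^\star<\infty$; Theorem~\ref{thm:single} will show that this always holds. Let $\m{H}\ne0$ and let $\m{Q}$ attain $\CG(\m{H})$. Denote the nonzero eigenvalues of $\m{HQH}^T$ by $s_1,\dots,s_k$, with orthonormal eigenvectors $\mathbf{u}_j$. Put $t_j\coloneqq s_j/(1+s_j)$, and let $\m{L}$ have rows $\sqrt{t_j}\,\mathbf{u}_j^T$. Since $t_js_j=t_j^2/(1-t_j)$, Lemma~\ref{lem:compare} applies to $\m{F}=\m{LH}$. Together with Lemma~\ref{lem:wills}, it gives
\begin{equation*}
C(\sqrt{\rho^\star}\,\m{H})\ge\frac12\sum_j\bigl(t_j-\log(1-t_j)\bigr)-\frac12\sum_jt_j=\frac12\sum_j\log(1+s_j)=\CG(\m{H})\;.
\end{equation*}
This proves $\Gamma=\rho^\star$ and \eqref{eq:sandwich}, which forces $\rho^\star\ge1$. For $\gamma\ge1$, the quantity $\log(1+s/\gamma)$ is at least $\gamma^{-1}\log(1+s)$ and at least $\log(1+s)-\log\gamma$. The remaining claims follow from these two bounds and from \eqref{eq:highsnr} with $\gamma=1$.
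\end{IEEEproof}

The proof uses long blocks even if $\m{H}$ acts on one symbol. Let $\Gamma_1$ and $\rho_1^\star$ be defined by \eqref{eq:Gamma} and \eqref{eq:rho} with $N=1$ only. For these we have a weaker statement.
\begin{prop}\emph{(Memoryless Channels)}\label{prop:memoryless}
If $\cX$ is symmetric and $\cQ=\Qmin$, then $\rho_1^\star\le\Gamma_1\le2\eu\rho_1^\star$.
\end{prop}
\begin{IEEEproof}
The lower bound is \eqref{eq:highsnr}. Let $\m{H}\neq0$ and choose a random $\X\in\cX$ such that $\m{\Sigma}\coloneqq\m{H}\E[\X\X^T]\m{H}^T$ satisfies $\frac12\log\det(\m{I}+\m{\Sigma})=\CG(\m{H})$. Let $e_m$ now be the coefficient of $z^m$ in $\det(\m{I}+z\m{\Sigma})$. For some $m\ge1$ we have $2^me_m\ge\det(\m{I}+\m{\Sigma})-1>0$.

The Gram determinant of $m$ independent copies of $\m{H}\X$ has mean $m!\,e_m$, so it is at least that large for some $\m{H}\x_1,\dots,\m{H}\x_m$ with $\x_i\in\cX$. Let $\m{B}$ be $\m{H}$ followed by the orthogonal projection onto their span, identified with $\R^m$, and let $\m{Q}'\coloneqq\frac1m\sum_i\x_i\x_i^T\in\Qmin$. Then $\det(\m{B}\m{Q}'\m{B}^T)\ge m!\,e_m/m^m\ge\eu^{-m}e_m$. Take an input whose image under $\m{B}$ is uniform on $\m{B}\cX$. The entropy power inequality, used as in \cite{dytso}, gives
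\begin{equation*}
C\bigl(\sqrt{2\eu\rho_1^\star}\,\m{H}\bigr)\ge\frac m2\log\bigl(1+2e_m^{1/m}\bigr)\ge\frac12\log(1+2^me_m)\ge\CG(\m{H})\;.
\end{equation*}
\end{IEEEproof}

\section{A Single-Letter Criterion}\label{sec:single}
The supremum defining $\rho^\star$ ranges over all block lengths. We now compare it with
\begin{equation}
\beta\coloneqq\sup_{\m{A}\neq0,\;\m{Q}\in\cQ}\frac{\|\m{A}\m{Q}^{1/2}\|_*}{w(\m{A}\cX)}\;,\label{eq:beta}
\end{equation}
which involves one symbol only. The ratio depends on $\m{A}$ only through $\m{A}^T\m{A}$, so $n\times n$ matrices suffice. Matrices of rank one show that $\beta\ge\sqrt{\pi/2}$, and $\beta<\infty$ because $\cX$ contains a ball.

\subsection{From Widths to Volumes}
Estimates of the following type originate in \cite{bm,mp}; the bound of \cite{mp} for spaces of cotype 2 has a logarithm where we obtain its square root. The tools in our proof are known. They are a variant of Bobkov's Gaussian position \cite{bobkov} and Eldan's stochastic localization \cite{eldan}, which Eldan and Lehec \cite{el} used to compare mean norms with Gaussian ones.

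We also use two classical facts about a symmetric convex body $\mathcal{D}\subset\R^m$ with polar body $\mathcal{D}^\circ$ \cite[Ch.~7]{pisier}:
\begin{itemize}
\item[(i)] (Milman) some centered ellipsoid $\mathcal{E}$ with $\Vol(\mathcal{E})=\Vol(\mathcal{D})$ has $\Vol(\mathcal{D}\cap\mathcal{E})\ge c_1^m\Vol(\mathcal{D})$;
\item[(ii)] (Bourgain--Milman) $\Vol(\mathcal{D})\Vol(m\mathcal{D}^\circ)\ge c_1^m$.
\end{itemize}
\begin{lem}\emph{(Volume Bound)}\label{lem:volume}
Let $\beta\ge1$ and let $\cK\subset\mathcal{B}(\sqrt m)\subset\R^m$ be a symmetric convex body such that $w(\m{P}\cK)\ge\rank(\m{P})/\beta$ for every orthogonal projection $\m{P}$. Then,
\begin{equation*}
\Vol(\cK)^{1/m}\ge\frac{c_2}{\beta\sqrt{\log(2\beta)}}\;.
\end{equation*}
\end{lem}
\begin{IEEEproof}
\emph{Step 1: A position.} For invertible $\m{A}$ let
\begin{equation*}
\Psi(\m{A})\coloneqq\log\E\bigl[\eu^{-\sigma_{\cK}(\m{A}\g)}\bigr]+\tfrac12\log|\det\m{A}|\;.
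\end{equation*}
Let $a_1\ge\dots\ge a_m$ be the singular values of $\m{A}$. Since $\cK$ contains a ball, the expectation is at most $\prod_j\min(1,1/a_j)$ times a constant depending on $\cK$. Hence $\Psi$ has a maximizer $\m{A}$, which we may take positive definite by rotation invariance of $\g$.

Put $f(\x)\coloneqq\sigma_{\cK}(\m{A}\x)$, and let $\U$ have density proportional to $\eu^{-f(\x)-\|\x\|^2/2}$. For $\m{M}$ near $\m{I}$,
\begin{equation*}
\Psi(\m{AM})=\log\int\eu^{-f(\x)-\|\m{M}^{-1}\x\|^2/2}\,\mathrm{d}\x-\tfrac12\log\det\m{M}+\text{const}\;.
\end{equation*}
Differentiating this at $\m{M}=\m{I}$, and the definition of $\Psi(s\m{A})$ at $s=1$, gives
\begin{equation}
\E[\U\U^T]=\tfrac12\m{I}\;,\qquad\E[f(\U)]=\tfrac m2\;.\label{eq:position}
\end{equation}

Apply (i) to $\mathcal{D}\coloneqq m\cK^\circ=\{\sigma_{\cK}\le m\}$ and write $\mathcal{E}=\m{A}'\mathcal{B}(\sqrt m)$ with $\m{A}'\succ0$. Since $2^m\le\Vol(\mathcal{B}(\sqrt m))\le(2\pi\eu)^{m/2}$,
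\begin{equation*}
\E\bigl[\eu^{-\sigma_{\cK}(\m{A}'\g)}\bigr]\ge\eu^{-m}(2\pi\eu)^{-m/2}\,\frac{\Vol(\mathcal{D}\cap\mathcal{E})}{\det\m{A}'}\ge c_3^m
\end{equation*}
and $\det\m{A}'\ge(2\pi\eu)^{-m/2}\Vol(\mathcal{D})$. From $\frac12\log\det\m{A}\ge\Psi(\m{A})\ge\Psi(\m{A}')$ and (ii), applied to $\cK$, we obtain
\begin{equation}
\Vol(\cK)\det\m{A}\ge c_4^m\;.\label{eq:voldet}
\end{equation}
It remains to bound the $a_j$.

\emph{Step 2: Localization.} Observe $t\U$ plus an independent standard Brownian motion. Let $\E_t$ denote conditional expectation given the observation up to time $t$, and let $\mathbf{b}_t$ and $\m{\Sigma}_t$ be the conditional mean and covariance of $\U$. Then $\mathbf{b}_0=\mathbf{0}$ and $\m{\Sigma}_0=\m{I}/2$. With $\bar\U\coloneqq\U-\mathbf{b}_t$ and the innovation Brownian motion $\mathbf{W}_t$, the filtering equations read
\begin{equation*}
\mathrm{d}\mathbf{b}_t=\m{\Sigma}_t\,\mathrm{d}\mathbf{W}_t\;,\qquad\mathrm{d}\m{\Sigma}_t=\sum_l\m{J}_l\,\mathrm{d}W_{t,l}-\m{\Sigma}_t^2\,\mathrm{d}t\;,\qquad\m{J}_l\coloneqq\E_t[\bar U_l\bar\U\bar\U^T]\;.
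\end{equation*}
The conditional density is a log-concave multiple of the standard Gaussian density. By the Brascamp--Lieb inequality it satisfies $\mathrm{Var}_t(\varphi)\le\E_t[\|\nabla\varphi\|^2]$ for smooth $\varphi$, so $\m{\Sigma}_t\preceq\m{I}$. For a unit vector $\mathbf{v}$, the matrix $\m{M}\coloneqq\E_t[\langle\bar\U,\mathbf{v}\rangle\bar\U\bar\U^T]$ satisfies
\begin{equation*}
\|\m{M}\|_F^2=\E_t\bigl[\langle\bar\U,\mathbf{v}\rangle\,\bar\U^T\m{M}\bar\U\bigr]\le\mathrm{Var}_t(\bar\U^T\m{M}\bar\U)^{1/2}\le2\|\m{M}\|_F\;.
\end{equation*}
As $\sum_l\|\m{J}_l\mathbf{v}\|^2=\|\m{M}\|_F^2$, this means $\sum_l\m{J}_l^2\preceq4\m{I}$.

For symmetric matrices, the second derivative of $\m{M}\mapsto\tr\eu^{\m{M}}$ in direction $\m{J}$ is at most $\tr(\eu^{\m{M}}\m{J}^2)$. It\^o's formula and Gr\"onwall's inequality thus give, for $\lambda>0$,
\begin{equation*}
\E\bigl[\tr\eu^{-\lambda\m{\Sigma}_t}\bigr]\le m\exp\bigl(-\lambda/2+(\lambda+2\lambda^2)t\bigr)\;.
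\end{equation*}
Let $\m{\Pi}_t$ project onto the eigenspaces of $\m{\Sigma}_t$ with eigenvalues below $1/4$, and let $r_t$ be its rank. Then $r_t\le\eu^{\lambda/4}\tr\eu^{-\lambda\m{\Sigma}_t}$. For $t\le t_0\le1/8$, the choice $\lambda=1/(32t_0)$ yields
\begin{equation}
\E[r_t]\le m\,\eu^{-1/(512t_0)}\;.\label{eq:count}
\end{equation}

\emph{Step 3: Comparison with a Gaussian.} Fix $j$, and let $\m{P}$ project onto the eigenvectors of $\m{A}$ belonging to $a_1,\dots,a_j$. Put $\m{D}\coloneqq a_j\m{A}^{-1}\m{P}$, so that $0\preceq\m{D}\preceq\m{I}$ and $\m{AD}=a_j\m{P}$. Since $\cK\subset\mathcal{B}(\sqrt m)$, the map $\mathbf{y}\mapsto f(\x+\m{D}\mathbf{y})$ is $a_j\sqrt m$-Lipschitz. Mollification preserves this property and convexity, so in deriving \eqref{eq:main} below we may treat $f$ as smooth and then pass to the limit. Define
\begin{equation*}
u(t,\x)\coloneqq\E\bigl[f\bigl(\x+\tfrac14\sqrt{t_0-t}\,\m{D}\g\bigr)\bigr]\;,
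\end{equation*}
which is convex in $\x$. Gaussian integration by parts and Bessel's inequality give
\begin{equation*}
\|\m{D}\,\nabla^2u\,\m{D}\|_F=\frac{4}{\sqrt{t_0-t}}\Bigl\|\E\bigl[\m{D}\nabla f\bigl(\x+\tfrac14\sqrt{t_0-t}\,\m{D}\g\bigr)\g^T\bigr]\Bigr\|_F\le\frac{4a_j\sqrt m}{\sqrt{t_0-t}}\;.
\end{equation*}
Let $\m{R}_t$ project onto the range of $\m{D}\m{\Pi}_t$, which has dimension at most $r_t$. The matrix $\m{D}(\m{I}-\m{R}_t)\m{D}$ lies between $0$ and $\m{I}$ and vanishes on the range of $\m{\Pi}_t$. It is therefore dominated by $\m{I}-\m{\Pi}_t\preceq16\m{\Sigma}_t^2$. The drift of $u(t,\mathbf{b}_t)$ is thus
\begin{equation*}
\frac12\tr\Bigl[\nabla^2u\Bigl(\m{\Sigma}_t^2-\frac{\m{D}^2}{16}\Bigr)\Bigr]\ge-\frac1{32}\tr\bigl[\m{R}_t\m{D}\,\nabla^2u\,\m{D}\bigr]\ge-\frac{a_j\sqrt{m\,r_t}}{8\sqrt{t_0-t}}\;.
\end{equation*}
It follows that
\begin{equation}
\frac m2\stackrel{a)}{\ge}\E[f(\mathbf{b}_{t_0})]\stackrel{b)}{\ge}\frac{a_j\sqrt{t_0}}{4}\Bigl(w(\m{P}\cK)-m\,\eu^{-1/(1024t_0)}\Bigr)\;,\label{eq:main}
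\end{equation}
where $a)$ is Jensen's inequality with \eqref{eq:position}, and $b)$ integrates the drift using \eqref{eq:count} and $u(0,\mathbf{0})=\frac14a_j\sqrt{t_0}\,w(\m{P}\cK)$.

Choose $1/t_0=1024\log(2\beta m/j)$. The bracket in \eqref{eq:main} is then at least $j/(2\beta)$, so
\begin{equation*}
a_j\le128\,\frac{\beta m}{j}\sqrt{\log\frac{2\beta m}{j}}\le c_5\Bigl(\frac mj\Bigr)^{3/2}\beta\sqrt{\log(2\beta)}\;.
\end{equation*}
Since $\prod_j(m/j)\le\eu^m$, the lemma follows from \eqref{eq:voldet}.
\end{IEEEproof}

\subsection{Characterization of a Bounded Penalty}
\begin{theorem}\emph{(Single-Letter Bounds)}\label{thm:single}
There is an absolute constant $c$ such that, for every convex body $\cX$ and every $\cQ$ as in Section~\ref{sec:problem},
\begin{equation*}
\beta^2\le\Gamma\le c\,\beta^2\log(2\beta)\;.
\end{equation*}
Hence a family of constraints has a uniformly bounded power penalty if and only if its constants $\beta$ are bounded.
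\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:exact} it suffices to bound $\rho^\star$. For the upper bound, let $\m{B}=(\m{B}_1,\dots,\m{B}_N)$ be as in \eqref{eq:rho}. The value $\rho(\m{B})$ does not change when $\m{B}$ is multiplied on the left by an invertible matrix. We may thus assume that the maximizing $\m{Q}$ satisfies $\m{BQB}^T=\m{I}$. Put $\cK_0\coloneqq\m{B}\cX^N$ and $\cK\coloneqq\frac12(\cK_0-\cK_0)$.

As $\cQ_N$ is convex, first-order optimality gives $\tr(\m{B}\m{Q}'\m{B}^T)\le m$ for all $\m{Q}'\in\cQ_N$. Taking for $\m{Q}'$ the covariance of the uniform distribution on two points of $\cX^N$ shows that $\cK\subset\mathcal{B}(\sqrt m)$. Next, write $\m{Q}=\m{RR}^T$, where $\m{R}$ has row blocks $\m{R}_1,\dots,\m{R}_N$. For an orthogonal projection $\m{P}$,
\begin{equation*}
\rank\m{P}=\|\m{PBR}\|_*\le\sum_i\|\m{P}\m{B}_i\m{R}_i\|_*\stackrel{a)}{\le}\beta\sum_iw(\m{P}\m{B}_i\cX)\stackrel{b)}{=}\beta\,w(\m{P}\cK)\;.
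\end{equation*}
Step $a)$ holds because each $\m{R}_i\m{R}_i^T$ is dominated by a member of $\cQ$, and $b)$ because the width is additive under Minkowski sums and invariant under reflection. Thus Lemma~\ref{lem:volume} applies to $\cK$. The Rogers--Shephard inequality \cite{schneider} gives $\Vol(\cK)\le2^m\Vol(\cK_0)$, so
\begin{equation*}
\rho(\m{B})\le\frac{8\pi\eu}{\Vol(\cK)^{2/m}}\le c\,\beta^2\log(2\beta)\;.
\end{equation*}

For the lower bound, fix $\m{A}$ and $\m{Q}\in\cQ$ with $\m{AQA}^T\neq0$. Let the columns of $\m{O}$ be orthonormal eigenvectors for the nonzero eigenvalues $s_j$ of this matrix. Apply Lemma~\ref{lem:compare} with $N=1$, $\gamma=\rho^\star$, and $\m{F}=\varepsilon\m{O}^T\m{A}$, so that $t_j=\varepsilon\sqrt{s_j}+O(\varepsilon^2)$. By \eqref{eq:tsirelson}, comparing the terms of first order in $\varepsilon$ gives
\begin{equation*}
\sqrt{\rho^\star}\,w(\m{O}^T\m{A}\cX)\ge\sum_j\sqrt{s_j}=\|\m{A}\m{Q}^{1/2}\|_*\;.
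\end{equation*}
Projections do not increase the width, so $\rho^\star\ge\beta^2$.
\end{IEEEproof}

For symmetric bodies, $\beta$ is a classical invariant of the dual norm $\sigma_{\cX}$.
\begin{prop}\emph{(Cotype)}\label{prop:cotype}
If $\cX$ is symmetric and $\cQ=\Qmin$, then $\beta$ is the Gaussian cotype-2 constant of $\sigma_{\cX}$, normalized as the least $\alpha$ such that for all finite families $(\mathbf{y}_i)$
\begin{equation}
\Bigl(\sum_i\sigma_{\cX}(\mathbf{y}_i)^2\Bigr)^{1/2}\le\alpha\,\E\Bigl[\sigma_{\cX}\Bigl(\sum_ig_i\mathbf{y}_i\Bigr)\Bigr]\;.\label{eq:cotype}
\end{equation}
\end{prop}
\begin{IEEEproof}
Consider matrices $\m{R}$ with columns $\sqrt{p_i}\,\x_i$, where $\x_i\in\cX$ and $(p_i)$ is a probability vector. Then $\m{RR}^T\in\Qmin$, and every member of $\Qmin$ is dominated by such a matrix. For some contraction $\m{O}$ with columns $\mathbf{o}_i$,
\begin{equation*}
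\|\m{AR}\|_*=\sum_i\sqrt{p_i}\,\langle\m{A}^T\mathbf{o}_i,\x_i\rangle\le\alpha\,\E[\sigma_{\cX}(\m{A}^T\m{O}\g)]\le\alpha\,w(\m{A}\cX)\;,
\end{equation*}
by the Cauchy--Schwarz inequality, \eqref{eq:cotype}, and Jensen's inequality. Thus $\beta\le\alpha$. Conversely, let $\m{A}$ have rows $\mathbf{y}_i^T$, let $\x_i$ attain $\sigma_{\cX}(\mathbf{y}_i)$, and take $p_i$ proportional to $\sigma_{\cX}(\mathbf{y}_i)^2$. The left side of \eqref{eq:cotype} is then $\tr(\m{AR})\le\beta\,w(\m{A}\cX)$, so $\alpha\le\beta$.
\end{IEEEproof}

\section{Special Input Spaces}\label{sec:special}
\subsection{Amplitude Constraints}
A zonoid is a limit of linear images of cubes. Boxes and balls, the two main cases in \cite{dytso}, are zonoids. The volume estimate below is essentially due to Ball \cite{ball}; related Gaussian comparisons for entropies can be found in \cite{ac}.
\begin{prop}\emph{(Zonoids and the $\ell_1$ Ball)}\label{prop:zonoid}
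Let $\cQ=\Qmin$.
\begin{itemize}
\item[(i)] Every convex body has $\Gamma\ge\pi\eu/2$ (6.30 dB), with equality for symmetric zonoids.
\item[(ii)] The body $\{\x\in\R^n:\sum_i|x_i|\le1\}$ has $\Gamma\ge\pi n/(2\eu)$ and $\beta^2\le c_6n/\log(2n)$. The factor $\log(2\beta)$ in Theorem~\ref{thm:single} is therefore of optimal order.
\end{itemize}
\end{prop}
\begin{IEEEproof}
(i) An interval of length $L$ supports the variance $L^2/4$, so $m=1$ in \eqref{eq:rho} gives the lower bound. For equality it suffices, by approximation, to treat $\cX=\m{M}[-1,1]^d$. Given $\m{B}$ and a maximizing $\m{Q}$, let $\m{R}\coloneqq\m{QB}^T(\m{BQB}^T)^{-1/2}$, so that $\m{RR}^T\preceq\m{Q}$. Each row block satisfies $\m{R}_i\m{R}_i^T\preceq\m{M}\m{Q}_i\m{M}^T$ for some $\m{Q}_i\succeq0$ with diagonal entries at most one. Hence $\m{R}=(\m{I}_N\otimes\m{M})\m{V}$, where the rows of $\m{V}$ have norm at most one. With $\tilde{\m{B}}\coloneqq\m{B}(\m{I}_N\otimes\m{M})$,
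\begin{equation*}
\sqrt{\det(\m{BQB}^T)}=\det(\tilde{\m{B}}\m{V})\stackrel{a)}{\le}\sum_{|J|=m}|\det\tilde{\m{B}}_J|\stackrel{b)}{=}2^{-m}\Vol(\m{B}\cX^N)\;.
\end{equation*}
Here the sum runs over sets of $m$ columns, $a)$ combines the Cauchy--Binet formula with Hadamard's inequality, and $b)$ is the volume formula for zonotopes \cite{schneider}. Thus $\rho^\star\le\pi\eu/2$.

(ii) The body has volume $2^n/n!$ and $\m{I}/n\in\Qmin$, so $\rho(\m{I})\ge\pi n/(2\eu)$. Every member of $\Qmin$ is dominated by $\diag(p_i)$ for a probability vector $(p_i)$. Apply the Gram--Schmidt process to the columns of $\m{A}$, always choosing the largest residual, and let $d_1\ge d_2\ge\dots$ be the residual lengths. The origin and the first $j$ chosen columns are $d_j$-separated. Sudakov's inequality \cite{pisier} therefore gives $d_j\sqrt{\log(j+1)}\le c_7\,w(\m{A}\cX)$.

In the Gram--Schmidt basis, the rows $2^i\le j<2^{i+1}$ of $\m{A}\diag(p)^{1/2}$ form a matrix of rank at most $2^i$ and Frobenius norm at most $d_{2^i}$. Hence
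\begin{equation*}
\|\m{A}\diag(p)^{1/2}\|_*\le\sum_{2^i\le n}2^{i/2}d_{2^i}\le\sqrt{c_6n/\log(2n)}\;w(\m{A}\cX)\;.
\end{equation*}
\end{IEEEproof}
\begin{remark}
For $\cX=[-1,1]$, part (i) compares per-antenna amplitude constraints with per-antenna average power constraints for any number $N$ of antennas. Also, the trace norm has cotype 2 \cite{tj}. By Theorem~\ref{thm:single} and Proposition~\ref{prop:cotype}, a spectral norm constraint on space-time symbols therefore has a penalty, relative to $\Qmin$, that is bounded independently of their size.
\end{remark}

\subsection{Peak-Limited Band-Limited Signals}
Identify $\x\in\mathbb{C}^{d+1}=\R^{2d+2}$ with the OFDM waveform $\x(\omega)\coloneqq\sum_{l=0}^dx_l\eu^{\mathrm{i}l\omega}$, where $\omega$ is normalized time. Let
\begin{equation*}
\cX\coloneqq\Bigl\{\x:\max_{\omega\in\R}|\x(\omega)|\le1\Bigr\}\;.
\end{equation*}
This is the periodic version of Shannon's peak-limited and band-limited signal set \cite{shannon}. The constraint holds at all times, and no energy is allowed outside the $d+1$ tones, which rules out plain clipping. Let $\cQ$ consist of the covariances of the zero-mean random vectors with $\E[|\X(\omega)|^2]\le1$ for all $\omega$.

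We need the following result \cite{bourgain} on the disc algebra $\mathcal{A}$, which is the closure of all such polynomials in the maximum norm.
\begin{lem}\emph{(Bourgain)}\label{lem:bourgain}
There is a constant $c_8$ such that the norm of the dual space $\mathcal{A}^*$ satisfies \eqref{eq:cotype} with $\alpha=c_8$, and every bounded complex-linear map $u$ from $\mathcal{A}$ to a Hilbert space satisfies, for all finite families $(f_i)$ in $\mathcal{A}$,
\begin{equation}
\Bigl(\sum_i\|uf_i\|^2\Bigr)^{1/2}\le c_8\|u\|\max_\omega\Bigl(\sum_i|f_i(\omega)|^2\Bigr)^{1/2}\;.\label{eq:summing}
\end{equation}
\end{lem}
\begin{theorem}\emph{(Peak-Limited OFDM)}\label{thm:ofdm}
There is an absolute constant $\Gamma_0$ such that the above constraint has $\Gamma\le\Gamma_0$ for every $d$. In particular, consider the frequency-selective channel $Y_l=h_lX_l+Z_l$, $l=0,\dots,d$, with arbitrary $h_l\in\mathbb{C}$ and unit noise variance per real dimension. For every $P>0$, its capacity under the constraint $\max_\omega|\X(\omega)|^2\le\Gamma_0P$ is at least the water-filling capacity
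\begin{equation*}
\max_{P_l\ge0,\;\sum_lP_l\le P}\;\sum_{l=0}^d\log\Bigl(1+\frac{|h_l|^2P_l}{2}\Bigr)\;.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For $d=0$ the body is a disc and Proposition~\ref{prop:zonoid} applies, so let $d\ge1$. We transfer Lemma~\ref{lem:bourgain} to the space $\mathcal{P}$ of polynomials of degree at most $d$ by a device of Bourgain and Pe{\l}czy\'nski. Let $\Phi:\mathcal{A}\to\mathcal{P}$ multiply the $l$-th coefficient by $\max(1-l/d,0)$. This is convolution with a Fej\'er kernel, so $\|\Phi\|\le1$. Let $J$ reverse the order of the coefficients in $\mathcal{P}$, so that $|(J\x)(\omega)|=|\x(-\omega)|$. Then,
\begin{equation*}
\x=\Phi\x+J\Phi J\x\qquad\text{for all }\x\in\mathcal{P}\;.
\end{equation*}
A functional $y$ on $\mathcal{P}$ thus satisfies $\|y\|\le\|y\Phi\|+\|yJ\Phi\|$, and both terms are at most $\|y\|$. Hence the dual norm $\sigma_{\cX}$ satisfies \eqref{eq:cotype} with $\alpha=2c_8$. In the same way, applying \eqref{eq:summing} to $u\Phi$ and $uJ\Phi$ shows that it holds with constant $2c_8$ for maps $u$ defined on $\mathcal{P}$.

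Next, let $\m{Q}\in\cQ$ and write $\m{Q}=\sum_i\x_i\x_i^T$ in real coordinates, so that $\sum_i|\x_i(\omega)|^2\le1$ for all $\omega$. For a real matrix $\m{M}\succeq0$, the form $\x^T\m{M}\x+(\mathrm{i}\x)^T\m{M}(\mathrm{i}\x)$ is Hermitian and nonnegative. It therefore equals $\|u\x\|^2$ for a complex-linear $u$ with $\|u\|^2\le2\max_{\x\in\cX}\x^T\m{M}\x$. Consequently,
\begin{equation*}
\tr(\m{MQ})\le\sum_i\|u\x_i\|^2\le8c_8^2\max_{\m{Q}'\in\Qmin}\tr(\m{M}\m{Q}')\;.
\end{equation*}
By the minimax theorem, $\m{Q}\preceq8c_8^2\,\m{Q}'$ for some $\m{Q}'\in\Qmin$. Proposition~\ref{prop:cotype} now gives $\beta\le2\sqrt8\,c_8^2$, and Theorem~\ref{thm:single} bounds $\Gamma$ independently of $d$.

Finally, independent zero-mean tones with total power at most one have a covariance in $\cQ$. The statement on water-filling follows by scaling.
\end{IEEEproof}

Since $N$ and $\m{H}$ in \eqref{eq:Gamma} are arbitrary, the bound $\Gamma\le\Gamma_0$ also covers inter-carrier interference and any number of separately peak-limited antennas.
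\begin{remark}
Contiguity of the tones matters. Suppose that only the tones in $b$ disjoint intervals may be excited, and that water-filling with $P=1$ assigns power $P^{(i)}$ to the $i$-th interval. Independent signals with peak amplitudes $(\Gamma_0P^{(i)})^{1/2}$ achieve the water-filling rate, and their sum has peak power at most $b\Gamma_0$.

This order is attained by the tones $3,3^2,\dots,3^b$. Sidon's theorem \cite{katznelson} gives $\sum_l|x_l|\le c_9$ for all feasible inputs, so the input space has volume at most $c_9^{2b}(2\pi)^b/(2b)!$. With $\m{Q}=\m{I}/(2b)$ this yields $\rho(\m{I})\ge c_{10}b$, and by \eqref{eq:highsnr} this loss occurs already on the flat channel.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Over linear Gaussian channels that couple any number of symbols, the worst-case power penalty of a convex input constraint equals its worst-case packing efficiency. Up to a logarithmic factor of optimal order, it is the square of a single-letter width constant. As a consequence, peak-limited OFDM on contiguous tones is within a bounded number of decibels of water-filling.

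We have not determined the constant $\Gamma_0$, and our proof does not give a value of practical size. Theorem~\ref{thm:exact} reduces its best value to a volume problem. We also do not know the best factor in Proposition~\ref{prop:memoryless}, or whether $\rho^\star$ has an exact single-letter expression in general.

\end{document}
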